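# From Switching to Dynamic Regret: A Deterministic Proof by Merging and Cutting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret compares an online learner with a moving comparator. Wang et al. (2026a) showed that any switching-regret guarantee for smooth losses on an enlarged domain yields a dynamic regret bound. Their proof builds a random comparator sequence and controls its mean, its variance and its number of switches. We prove this reduction, with the same constants, by one deterministic induction. If following the comparator for one step is cheap, we merge two rounds. If it is expensive, a step in the opposite direction pays for a switch. We thereby recover their bounds of $\widetilde{\mathcal O}(T^{1/3}P_T^{2/3})$ for strongly convex losses, $\widetilde{\mathcal O}(d^{2/3}T^{1/3}P_T^{2/3})$ for exp-concave losses and $\mathcal O(\sqrt{T(1+P_T)})$ for convex losses, where $P_T$ is the path length and $d$ the dimension. The algorithms and the logarithmic factors are unchanged.

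## 1 Introduction

Online convex optimization models repeated decisions in an environment that may drift. In round $t$, a learner picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and then observes a convex loss $f_t$. Its dynamic regret against $u_1,\dots,u_T\in\mathcal X$, and the path length of this sequence, are (Zinkevich, 2003)

$$
\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T\bigl[f_t(x_t)-f_t(u_t)\bigr],\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

For convex losses, the optimal rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). For curved losses, Baby and Wang (2021, 2022) reached the rate $T^{1/3}P_T^{2/3}$ by studying the KKT conditions of an offline problem. Wang et al. (2026a) then derived all these rates from a single reduction to switching regret, that is, regret against piecewise-constant comparators. They replace $u_{1:T}$ by a random sequence that rarely switches. Randomness serves to cancel the first-order error of this replacement.

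In this paper, we use the fact that a switching-regret guarantee holds for all comparators at once, so the replacement may be chosen *after seeing the losses*. The first-order term then need not be cancelled, because we can make it pay for the switches. Our contributions are as follows.

- We prove, by a two-case induction, an inequality that trades the switches of one sequence against the path length of another (Lemma 1).
- Adding this inequality to the learner's guarantee gives the black-box reduction (Theorem 2). Sections 5.1 and 5.2 contain the entire proof, which uses no probability and no outside result.
- We deduce the three dynamic regret bounds of Wang et al. (2026a), with the same dependence on every parameter (Theorems 3–5).

The algorithm and the regret bounds are theirs. What is new here is the proof of the reduction.

## 2 Related Work

**Dynamic regret minimization.** Besides the KKT analysis, curved losses have been treated through mixability (Zhang et al., 2025). Li et al. (2026) improve the exp-concave dimension factor from $d^{2/3}$ to $d^{1/3}$ with a purpose-built Gaussian learner. Their KL-based analysis lets a prefix with negative excess regret pay for a restart, and our cutting step uses accounting of the same kind.

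**Switching regret minimization.** For a partition $\mathcal S$ of the rounds into intervals, the switching regret $\text{SW-Reg}_T(\mathcal S)$ adds up the static regrets on those intervals. RESET (Pasteris et al., 2024) controls it for convex losses, and IRESET (Yang et al., 2026) does so for curved losses. It is also controlled by algorithms with low regret on every interval, such as FLH (Hazan and Seshadhri, 2009).

**Reductions between the two.** Luo and Schapire (2015) pass from interval regret to dynamic regret for linear losses on the simplex. Wang et al. (2026b) do so for general domains and curved losses, using surrogates on an enlarged ball. Their theorem requires a guarantee on every interval, and its convex bound carries logarithmic factors.

The closest work is Wang et al. (2026a), whose argument Li and Zhang (2026) carry over to movement costs. It constructs a Markov chain $V_{1:T}$ in an enlarged ball such that

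$$
\mathbb E[V_t]=u_t,\qquad \mathbb E\|V_t-u_t\|^2\le\varepsilon^2,\qquad \mathbb E[J(V_{1:T})]\le P_T/\varepsilon, \tag{1}
$$

where $J$ counts switches. This takes an induction for the mean, a recursion and a second induction for the variance, and a count of updates. The regret is then decomposed in expectation. Our one induction replaces these steps. We keep their enlarged ball, and the point chosen in our cutting step is the time reversal of the point to which their chain jumps.

## 3 Reduction via Merging and Cutting

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(0,R)$ for the closed ball of radius $R$, and $J(v_{1:T})=\#\{t\ge2:v_t\ne v_{t-1}\}$.

**Assumption 1.** The set $\mathcal X$ is closed and convex, and $0\in\mathcal X\subseteq B(0,R)$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz, in the usual sense that $\|\nabla f_t\|\le G$ on $\mathcal X$.

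**Definition 1.** A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Definition 2.** For $H\ge0$, a function $\ell$ is $H$-smooth on $\mathcal Y$ if, for all $u,v\in\mathcal Y$,

$$
\ell(v)-\ell(u)\le\langle\nabla\ell(u),v-u\rangle+\frac H2\|v-u\|^2. \tag{2}
$$

When two functions are added, their smoothness constants add.

### 3.2 Reducing Dynamic Regret to Switching Regret

**Rounding without the losses.** One can stay within distance $\varepsilon$ of $u_{1:T}$ using at most $P_T/\varepsilon$ switches. As Wang et al. (2026a) explain, this can cost order $T\varepsilon$ in loss, whereas the optimal rates call for order $T\varepsilon^2$.

**Technical contributions.** We put a price $\kappa$ on each unit of path length and a price $\kappa\varepsilon$ on each switch. Consider how the first loss changes between $u_1$ and $u_2$. If it rises with slope at most $\kappa$, we can afford to evaluate it at $u_2$, so the first two rounds *merge* into one. If it rises faster, smoothness forces it to fall in the opposite direction, up to a quadratic error. That fall pays for a switch, so we *cut* the first round off. Either way, one round disappears.

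**Lemma 1.** *Let $\mathcal X\subseteq B(0,R)$ and $\mathcal Y=B(0,2R)$, and let each $\ell_t$ be $H_t$-smooth on $\mathcal Y$. For every $u_{1:T}\in\mathcal X^T$, $0<\varepsilon\le R$ and $\kappa\ge0$, there is $v_{1:T}\in\mathcal Y^T$ with*

$$
\sum_{t=1}^T\bigl[\ell_t(v_t)-\ell_t(u_t)\bigr]\le\kappa\bigl(P_T-\varepsilon J(v_{1:T})\bigr)+\frac{\varepsilon^2}{2}\sum_{t=1}^TH_t. \tag{3}
$$

For any $\Phi:\{0,\dots,T-1\}\to\mathbb R$, let $\overline\Phi$ be its least nondecreasing concave majorant on $[0,\infty)$. This function is piecewise linear with finitely many pieces.

**Theorem 2.** *Let $\mathcal X\subseteq B(0,R)$ and $\mathcal Y=B(0,2R)$, and let each $\ell_t$ be $H$-smooth on $\mathcal Y$. Suppose that predictions $y_t\in\mathcal Y$ satisfy*

$$
\sum_{t=1}^T\bigl[\ell_t(y_t)-\ell_t(v_t)\bigr]\le\Phi\bigl(J(v_{1:T})\bigr)\qquad\text{for all }v_{1:T}\in\mathcal Y^T. \tag{4}
$$

*Then, for every $u_{1:T}\in\mathcal X^T$ and $0<\varepsilon\le R$,*

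$$
\sum_{t=1}^T\bigl[\ell_t(y_t)-\ell_t(u_t)\bigr]\le\overline\Phi\Bigl(\frac{P_T}{\varepsilon}\Bigr)+\frac{HT\varepsilon^2}{2}. \tag{5}
$$

*In particular, if $\Phi$ is given by a nondecreasing concave function on $[0,\infty)$, the first term is at most $\Phi(P_T/\varepsilon)$.*

**Remark.** Wang et al. (2026a) write the first term as $\mathbb E[\Phi(J(V_{1:T}))]$, for a random sequence satisfying (1). In each application they then bound it by $\Phi(P_T/\varepsilon)$, which Theorem 2 gives directly. Lemma 1 also implies that a sequence satisfying (1) exists, and hence gives their formulation for arbitrary $\Phi$. Appendix A.3 records this, although none of our regret bounds needs it.

## 4 Methods

We recall the algorithm of Wang et al. (2026a), writing its three surrogate losses as one formula. It has a radius $\rho$ with $\mathcal X\subseteq B(0,\rho)$ and curvature parameters $\lambda,\beta\ge0$. Let $\psi(z)=z+\frac\beta2z^2$ and $\Lambda=1+\log T$.

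> **Algorithm 1** (Wang et al., 2026a). Start a switching-regret learner $\mathcal L$ on $\mathcal Y=B(0,2\rho)$, with its horizon rounded up to a power of two. For $t=1,\dots,T$:
>
> 1. Receive $y_t$ from $\mathcal L$, play the projection $x_t=\Pi_{\mathcal X}(y_t)$, and observe $g_t=\nabla f_t(x_t)$.
> 2. Let $n_t$ be the unit vector along $y_t-x_t$, or $0$ if $y_t=x_t$. Put $h_t=g_t+\max\{0,-\langle g_t,n_t\rangle\}\,n_t$.
> 3. Give $\mathcal L$ the loss $\ell_t(y)=\psi(\langle h_t,y-y_t\rangle)+\frac\lambda2\|y-x_t\|^2$.

### 4.1 Strongly Convex Losses

Let $\lambda$ be the strong convexity parameter, $\beta=0$ and $\rho=2G/\lambda$. Then $\mathcal X\subseteq B(0,\rho)$, because $\lambda\|x\|^2\le\langle\nabla f_t(x)-\nabla f_t(0),x\rangle\le2G\|x\|$ on $\mathcal X$. Let $\mathcal L$ be IRESET with online gradient descent (OGD) experts.

**Theorem 3.** *If Assumptions 1 and 2 hold and each $f_t$ is $\lambda$-strongly convex, then for all $u_{1:T}\in\mathcal X^T$,*

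$$
\text{D-Reg}_T(u_{1:T})=\mathcal O\left(\frac{G^2}{\lambda}\Lambda+\Bigl(\frac{G^4TP_T^2}{\lambda}\Bigr)^{1/3}\Lambda^{4/3}\right).
$$

### 4.2 Exp-Concave Losses

Take $\lambda=0$, $\beta=\min\{1/(32GR),\alpha/2\}$ and $\rho=1/(32\beta G)\ge R$. Let $\mathcal L$ be IRESET with Online Newton Step (ONS) experts.

**Theorem 4.** *If Assumptions 1 and 2 hold and each $f_t$ is $\alpha$-exp-concave, then for all $u_{1:T}\in\mathcal X^T$,*

$$
\text{D-Reg}_T(u_{1:T})=\mathcal O\left(\frac d\beta\Lambda+\Bigl(\frac{d^2G^2TP_T^2}{\beta}\Bigr)^{1/3}\Lambda^{4/3}\right).
$$

**Remark.** Theorems 3 and 4 also hold with FLH in place of IRESET, and then $\Lambda^{4/3}$ improves to $\Lambda^{2/3}$. The price is that FLH keeps up to $T$ experts. Li and Zhang (2026) obtain a similar trade-off for strongly convex losses.

### 4.3 General Convex Losses

Take $\lambda=\beta=0$ and $\rho=R$. Let $\mathcal L$ be RESET with OGD experts, run on the normalized losses $(\ell_t-\min_{\mathcal Y}\ell_t)/(4GR)$.

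**Theorem 5.** *If Assumptions 1 and 2 hold, then for all $u_{1:T}\in\mathcal X^T$,*

$$
\text{D-Reg}_T(u_{1:T})=\mathcal O\Bigl(G\sqrt{T(R^2+RP_T)}\Bigr).
$$

## 5 Theoretical Analysis

### 5.1 Proof of Lemma 1

We use induction on $T$. For $T=1$, take $v_1=u_1$. For $T\ge2$, let $\Delta=\|u_2-u_1\|$, so that $u_{2:T}$ has path length $P_T-\Delta$.

**Merge: $\ell_1(u_2)-\ell_1(u_1)\le\kappa\Delta$.** Obtain $v_{2:T}$ from the induction hypothesis for the comparators $u_{2:T}$ and the losses $\ell_1+\ell_2,\ell_3,\dots,\ell_T$, the first of which is $(H_1+H_2)$-smooth. Set $v_1=v_2$, which creates no switch. Adding the inequality that defines this case to the induction hypothesis gives (3).

**Cut: $\ell_1(u_2)-\ell_1(u_1)>\kappa\Delta$.** Here $\Delta>0$. With $e=(u_2-u_1)/\Delta$, smoothness (2) gives $\langle\nabla\ell_1(u_1),e\rangle>\kappa-H_1\Delta/2$. Let $r=\max\{\varepsilon-\Delta,0\}\le R$ and $v_1=u_1-re\in\mathcal Y$. By (2) again,

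$$
\ell_1(v_1)-\ell_1(u_1)\le-\kappa r+\frac{H_1}{2}\,r(r+\Delta)\le\kappa(\Delta-\varepsilon)+\frac{H_1\varepsilon^2}{2}, \tag{6}
$$

since $r\ge\varepsilon-\Delta$ and $r(r+\Delta)=r\varepsilon\le\varepsilon^2$. Obtain $v_{2:T}$ from the induction hypothesis for $u_{2:T}$ and $\ell_2,\dots,\ell_T$. Prepending $v_1$ creates at most one switch, so adding (6) gives (3). ∎

### 5.2 Proof of Theorem 2

Let $m=P_T/\varepsilon$, and let $b\ge0$ be the slope of a supporting line of $\overline\Phi$ at $m$. Take $v_{1:T}$ from Lemma 1 with $\kappa=b/\varepsilon$, and write $J=J(v_{1:T})$. By (4) and (3), respectively,

$$
\begin{aligned}
\sum_{t=1}^T\bigl[\ell_t(y_t)-\ell_t(v_t)\bigr]&\le\overline\Phi(m)+b(J-m),\\
\sum_{t=1}^T\bigl[\ell_t(v_t)-\ell_t(u_t)\bigr]&\le b(m-J)+\frac{HT\varepsilon^2}{2}.
\end{aligned}
$$

The sum of these inequalities is (5). ∎

### 5.3 Proof of Theorems 3–5

To apply the reduction, we need the standard properties of the surrogates and the learners' known guarantees. The next two lemmas record them and are verified in Appendix A.

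**Lemma 6.** *In each configuration of Section 4, $\|h_t\|\le G$, the loss $\ell_t$ is $H$-smooth with $H=\lambda+\beta G^2$, and $f_t(x_t)-f_t(u)\le\ell_t(y_t)-\ell_t(u)$ for all $u\in\mathcal X$.*

**Lemma 7.** *Let $K=G^2/\lambda$ for strongly convex losses and $K=d/\beta$ for exp-concave losses. For an absolute constant $C$, condition (4) holds with*

$$
\Phi(J)=\begin{cases}CK\Lambda(1+\Lambda J)&\text{for IRESET},\\ CK\Lambda(1+J)&\text{for FLH},\\ CGR\sqrt{T(1+J)}&\text{for RESET}.\end{cases}
$$

Each of these functions is nondecreasing and concave. Lemma 6 and Theorem 2, applied with radius $\rho$, therefore give

$$
\text{D-Reg}_T(u_{1:T})\le\Phi(P_T/\varepsilon)+\frac{HT\varepsilon^2}{2}\qquad(0<\varepsilon\le\rho). \tag{7}
$$

For general convex losses $H=0$, and the choice $\varepsilon=R$ proves Theorem 5.

In the two curved cases, write $\Phi(J)=a+bJ$. The product $H\rho$ equals $2G$ or $G/32$, so $G\le32H\rho$. For $\varepsilon>\rho$, Lipschitz continuity alone then gives $\text{D-Reg}_T(u_{1:T})\le2G\rho T\le64HT\varepsilon^2$. Together with (7), this yields

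$$
\text{D-Reg}_T(u_{1:T})\le\inf_{\varepsilon>0}\Bigl\{a+\frac{bP_T}{\varepsilon}+64HT\varepsilon^2\Bigr\}\le a+8\,(Hb^2TP_T^2)^{1/3}.
$$

The last step takes $\varepsilon=\frac14\bigl(bP_T/(HT)\bigr)^{1/3}$, or $\varepsilon\to0$ if $P_T=0$. Finally, $HK^2$ equals $G^4/\lambda$ or $d^2G^2/\beta$. Substituting $a=CK\Lambda$ and $b=CK\Lambda^2$ proves Theorems 3 and 4. Substituting $b=CK\Lambda$ proves the remark on FLH. ∎

## 6 Conclusion

The reduction from dynamic to switching regret follows from a dichotomy for a single smooth function: either following the comparator is cheap, or stepping the other way pays for a switch. Applying it once per round proves the reduction of Wang et al. (2026a) and their three regret bounds without an auxiliary random sequence.

## References

- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*, 2022.
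- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- H. Li and L. Zhang. Smoothed online learning with strongly convex losses. arXiv:2612.24094, 2026.
- Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- H. Luo and R. E. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
- Z. Mhammedi, W. M. Koolen, and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. *COLT*, 2019.
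- S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. *NeurIPS*, 2024.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.
- Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.
- W. Yang, Y. Wang, P. Zhao, and L. Zhang. Universal online convex optimization with 1 projection per round. *NeurIPS*, 2024.
- Yang et al. Logarithmic switching regret for online convex optimization. *ICML*, 2026.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.
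- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Proof of Lemma 6

This is the known domain conversion (Cutkosky and Orabona, 2018; Mhammedi et al., 2019; Cutkosky, 2020; Yang et al., 2024).

The vector $h_t$ is $g_t$ with its component along $n_t$ removed when that component is negative. Hence $\|h_t\|\le G$ and $\langle h_t,y_t-x_t\rangle\ge0$. The Hessian of $\ell_t$ is $\lambda I+\beta h_th_t^\top$, which gives the smoothness claim.

For $u\in\mathcal X$, the projection satisfies $\langle n_t,u-x_t\rangle\le0$, so

$$
\langle h_t,u-y_t\rangle\le\langle h_t,u-x_t\rangle\le\langle g_t,u-x_t\rangle.
$$

In every configuration,

$$
\beta\,|\langle h_t,y-y_t\rangle|\le4\beta G\rho\le1/8\qquad\text{for all }y\in\mathcal Y. \tag{8}
$$

Since $\psi$ increases on $\{z:\beta z\ge-1\}$, it follows that

$$
\ell_t(u)\le\psi(\langle g_t,u-x_t\rangle)+\frac\lambda2\|u-x_t\|^2\le f_t(u)-f_t(x_t).
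$$

When $\beta=0$, the last inequality is convexity or strong convexity. For $\alpha$-exp-concave losses it is Lemma 3 of Hazan et al. (2007), which asserts it whenever $\beta\le\frac12\min\{\alpha,1/(4GD)\}$ and $D$ bounds the diameter of $\mathcal X$. Our $\beta$ qualifies with $D=2R$. As $\ell_t(y_t)\ge0$, the lemma follows. ∎

### A.2 Proof of Lemma 7

We use three published guarantees. Consider losses with gradient norms at most $G'$ on a compact convex set of diameter $D$. Put $K'=G'^2/\lambda$ for $\lambda$-strongly convex losses with OGD experts. Put $K'=d(1/\alpha'+G'D)$ for $\alpha'$-exp-concave losses with ONS experts.

- **FLH** has regret $\mathcal O(K'\Lambda)$ on every interval (Hazan and Seshadhri, 2009, with the expert bounds of Hazan et al., 2007).
- **IRESET**, for $T$ a power of two, has $\text{SW-Reg}_T(\mathcal S)=\mathcal O(K'\Lambda\,N(\mathcal S))$ for every $\mathcal S$. Here $N(\mathcal S)$ counts the maximal dyadic intervals contained in members of $\mathcal S$. This is the tree bound of Yang et al. (2026, Lemmas 5, 8 and 9), in the form used by Wang et al. (2026a).
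- **RESET**, for $T$ a power of two and convex losses in $[0,1]$, has $\text{SW-Reg}_T(\mathcal S)=\mathcal O(\sum_{I\in\mathcal S}\sqrt{|I|})$ for every $\mathcal S$, provided its expert for $n$ rounds has regret at most $\sqrt n$ (Pasteris et al., 2024, Theorem 2.2).

The surrogates meet these hypotheses with $D=4\rho$. In Section 4.1, they are $\lambda$-strongly convex with $G'=G+4\lambda\rho=9G$. In Section 4.2, (8) allows $G'=\sqrt2G$ and gives $\nabla^2\ell_t\succeq\frac\beta4\nabla\ell_t\nabla\ell_t^\top$, so we may take $\alpha'=\beta/4$. Thus $K'=\mathcal O(K)$ in both cases. In Section 4.3, the normalized losses lie in $[0,1]$ and have $G'D=1$, so OGD has regret at most $\sqrt n$.

Fix $v_{1:T}\in\mathcal Y^T$. We may assume that $T$ is a power of two. Otherwise, append rounds with comparator $v_T$ and loss $\frac\lambda2\|y-v_T\|^2$. These rounds meet the same hypotheses, add no switch, contribute nonnegative regret and at most double $T$.

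Let $\mathcal S$ consist of the $J+1$ maximal intervals on which $v_{1:T}$ is constant. The left side of (4) is at most the switching regret of $\mathcal L$ on $\mathcal S$. For FLH, sum the guarantee over $\mathcal S$. For RESET, use $\sum_{I\in\mathcal S}\sqrt{|I|}\le\sqrt{T(1+J)}$ and multiply by $4GR$.

For IRESET, start from the whole horizon and repeatedly bisect any piece on which $v_{1:T}$ is not constant. This ends with $N(\mathcal S)$ pieces. Each bisection adds one piece, and each switch lies inside at most $\log_2T$ dyadic intervals. Hence $N(\mathcal S)\le1+J\log_2T$. ∎

### A.3 Recovering the Formulation with a Random Sequence

This subsection is not used elsewhere. In the setting of Lemma 1, let $\mathcal C$ be the convex hull of the points

$$
\Bigl((v_t-u_t)_{t\le T},\ \bigl(\tfrac12\|v_t-u_t\|^2-\tfrac12\varepsilon^2\bigr)_{t\le T},\ \varepsilon j-P_T\Bigr),\qquad v_{1:T}\in\mathcal Y^T,\quad J(v_{1:T})\le j\le T-1.
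$$

It is compact because $J$ is lower semicontinuous.

Suppose that $\mathcal C$ misses the closed cone $\{0\}\times(-\infty,0]^{T+1}$. By strict separation, some linear functional with coefficients $(w_{1:T},H_{1:T},\kappa)$ is positive on $\mathcal C$ and nonpositive on the cone. The latter forces $H_t\ge0$ and $\kappa\ge0$. Positivity on $\mathcal C$ then contradicts Lemma 1 for the losses $\ell_t(y)=\langle w_t,y-u_t\rangle+\frac{H_t}{2}\|y-u_t\|^2$.

So a finite convex combination of these points lies in the cone, and its weights define a random sequence $V_{1:T}$ satisfying (1). Under the hypotheses of Theorem 2, average (4) at $v_{1:T}=V_{1:T}$ and (2) at $(u,v)=(u_t,V_t)$. For arbitrary $\Phi$, adding the results gives

$$
\sum_{t=1}^T\bigl[\ell_t(y_t)-\ell_t(u_t)\bigr]\le\mathbb E\bigl[\Phi(J(V_{1:T}))\bigr]+\frac{HT\varepsilon^2}{2}.
$$

This recovers Lemma 1 and Theorem 2 of Wang et al. (2026a), with the present $V_{1:T}$ in the role of their Markov chain. ∎
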